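\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Competing sample means:\\ How fast can a market of predictors specialize?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictors that train only on the users who select them tend to specialize. Ginart, Zhang, Kwon and Zou showed that this costs the predictors accuracy and that competition can benefit users. We determine how far both effects can go in $T$ rounds, in the market behind their least-squares bound: users have perfect information and there are no covariates. We allow any smooth positive label density on $[0,1]$. Suppose that $k$ predictors start from nearly the same prediction with $s$ samples each, and that $\tau=\log(1+T/s)\to\infty$. Then, however large $k$ is, the squared error experienced by users is at least $(C-o(1))/\tau$ for an explicit constant $C$. For uniform labels and a start at the mean, $C=1/(12\sqrt3\,\pi)$. The bound is attained when $k\gg\sqrt\tau$, and then only of order $\sqrt\tau$ predictors specialize. These results follow from a limit theorem that holds for arbitrary distinct starting predictions and all $k$ of order at least $\sqrt\tau$: after a change of variables, the sorted predictions follow the heat equation in time $\tau$. In contrast, predictors that forget old data at a suitable rate give users an error that is polynomially small in $T$.
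\end{abstract}

\section{Introduction}

This paper asks how much users can gain from a large market of machine learning (ML) predictors in a finite amount of time. Think of many services that begin with almost the same model, because they were trained on similar data. Each user goes to the service that suits them best, and only that service learns from the user. One may hope that the services will spread out over the population, so that with enough of them every user is served well.

\citet{ginart} introduced a model of this feedback loop and identified two effects. First, specialization hurts predictors on the general population. For $k$ least-squares predictors and perfectly informed users, their Theorem 4.3(ii) shows that the risk can grow by a factor of at least $2k/(k+1)$ as the number of rounds tends to infinity. The proof uses a constant feature and uniform labels, so that the market runs the sequential $k$-means algorithm of \citet{macqueen}. Second, competition can help users. For classification with partly informed users, their Theorem 4.4 gives conditions under which the best number of predictors is finite and larger than one.

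Neither result says how many competitors a given amount of data can put to use. We answer this question in their least-squares market, for every smooth positive label density. With $k$ well-placed predictions, users would have squared error of order $1/k^2$. Since the average predictor receives $T/k$ samples, one might expect this error to be reachable for $k$ up to a power of $T$. In fact, when the predictors start alike, the useful number of competitors is of order $\sqrt{\log(T/s)}$, where $s$ is the seed size.

\paragraph{Contributions} All results concern perfect information, a constant feature, and a positive $C^2$ label density on $[0,1]$. Write $\tau=\log(1+T/s)$.
\begin{enumerate}
\item We prove that if the predictors start alike, no number of them brings the users' error below $(C-o(1))/\tau$. We find the best constant $C$. A constant step size removes this barrier.
\item We compute the cost of competition at a finite horizon in the example of \citet{ginart}, for predictors that start near the mean. It falls from $2$ to $1$ as $k/\sqrt\tau$ goes from $0$ to $\infty$. So on that example their bound cannot be made uniform in the number of predictors.
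\item Both results come from a scaling limit for the whole market. It holds for every seed size, all distinct starting predictions, and every $k$ of order at least $\sqrt\tau$. It is also a scaling limit for MacQueen's algorithm with its original step sizes.
\end{enumerate}

\section{Model for competing predictors}

We use the model of \citet{ginart} with squared loss, information efficiency $\alpha=\infty$ and feature $X\equiv1$. Labels are i.i.d.\ with a fixed density $f$ that is positive and twice continuously differentiable on $[0,1]$. A least-squares predictor then outputs the mean of the labels it holds.

There are $k\ge2$ predictors. Predictor $j$ has prediction $x_j$ and sample count $N_j$. Initially $N_j=s\ge1$ and $0<x_1<\dots<x_k<1$. The initial predictions are otherwise arbitrary, and are independent of the later labels. In each round a user with label $Y$ selects the nearest prediction, and the winner $j$ updates
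\begin{equation}\label{update}
x_j\gets x_j+\gamma_j(Y-x_j)\quad\text{with }\gamma_j=\frac1{N_j+1},\qquad N_j\gets N_j+1 .
\end{equation}
The predictions keep their order. After $T$ rounds, the \emph{users' error} and the \emph{average population risk} are
\[
L_T=\int_0^1\min_j\,(z-x_j(T))^2f(z)\,dz,\qquad
\mathcal R^k_T=\frac1k\sum_{j=1}^k\int_0^1(z-x_j(T))^2f(z)\,dz .
\]
We write $\mathcal R^1_T$ for the risk of a single predictor that receives every label.

\paragraph{Asymptotic regime} We consider sequences of competitions along which
\[
\tau=\log(1+T/s)\to\infty .
\]
The parameters $k$, $s$ and the initial predictions may vary along the sequence. All limits of random quantities are in probability.

\paragraph{Predictors that start alike} We say that the market \emph{starts at} $\mu\in(0,1)$ if $\max_j|x_j(0)-\mu|\to0$. In \citet{ginart}, each predictor draws $s$ independent seed samples. By Hoeffding's inequality, such a market starts at $\E Y$ whenever $\log k=o(s)$. The definition also covers any number of slightly perturbed copies of one pretrained model, with any $s$.

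\section{Theoretical analysis}

The proofs are in Appendix A.

\subsection{The shape of the market}

Define
\[
Z=\int_0^1f^{1/3},\qquad \varphi(x)=\frac1Z\int_0^xf^{1/3},\qquad y_j=\varphi(x_j).
\]
Extend $y$ to all integers by the reflections $y_{1-j}=-y_j$ and $y_{j+2k}=y_j+2$. For real $\xi$, let
\begin{equation}\label{u}
u(\xi)=\frac1{\sqrt{\pi\tau}}\int_{\mathbb R}e^{-(\xi-\xi')^2/\tau}\,y_{\lceil\xi'\rceil}(0)\,d\xi' .
\end{equation}
Thus $u$ solves $\partial_\tau u=u''/4$ on $[0,k]$, with $u(0)=0$, $u(k)=1$, and the transformed starting predictions as initial data.

\begin{theorem}\label{shape}
Suppose $\tau\to\infty$ and $\liminf k/\sqrt\tau>0$. Then, for arbitrary seed sizes and arbitrary distinct initial predictions,
\[
\max_{1\le j\le k}\bigl|\varphi(x_j(T))-u(j)\bigr|\to0
\qquad\text{and}\qquad
\tau\,\Bigl|L_T-\frac{Z^3}{12}\int_0^ku'(\xi)^3\,d\xi\Bigr|\to0 .
\]
\end{theorem}

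To see why, take uniform labels. When predictor $j$ wins, it moves on average by $\gamma_j(x_{j-1}-2x_j+x_{j+1})/4$. If its probability $p_j$ of winning has been steady, then $N_j\approx p_jt$. Its mean displacement per round is then $(x_{j-1}-2x_j+x_{j+1})/(4t)$, which is the heat equation in time $\log t$.

The difficulty is the approximation $N_j\approx p_jt$. We put no upper bound on $k$, so most predictors may never have won. Such a predictor can jump far when it does win, and it then exposes its neighbor to new users. We control these cascades with a potential that weights the cube of each gap by the inverse sample counts at its two ends (Lemma~\ref{potential}).

\subsection{Cost of competition for predictors}

\begin{theorem}\label{cost}
Suppose $\tau\to\infty$ and the market starts at $\E Y$.

(i) If $k/\sqrt\tau\to\infty$, then $\mathcal R^k_T/\mathcal R^1_T\to1$.

(ii) If the labels are uniform and $k/\sqrt\tau\to\kappa\in(0,\infty)$, then
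\[
\frac{\mathcal R^k_T}{\mathcal R^1_T}\to1+\frac6{\pi^2}\sum_{n\ge1}\frac{\bigl(1-e^{-\pi^2n^2/\kappa^2}\bigr)^2}{n^2}.
\]
\end{theorem}

The limit in (ii) decreases from $2$ to $1$ as $\kappa$ grows, while the long-run bound $2k/(k+1)$ tends to $2$. So at a fixed large horizon the cost of competition first rises and then falls with $k$. \citet{ginart} saw a similar pattern in their classification experiments and attributed it to each predictor having few samples. In the present market the decline occurs while $k$ is still only of order $\sqrt\tau$.

\subsection{Prediction quality for users}

For $\mu\in(0,1)$ define
\[
C_{f,\mu}=\frac1{3\sqrt3\,\pi}\left[\Bigl(\int_0^\mu f^{1/3}\Bigr)^3+\Bigl(\int_\mu^1f^{1/3}\Bigr)^3\right].
\]

\begin{theorem}\label{users}
Suppose $\tau\to\infty$ and the market starts at $\mu$.

(i) For every choice of $k$ and every $\varepsilon>0$, we have $\mathbf{Pr}\bigl(L_T\ge(C_{f,\mu}-\varepsilon)/\tau\bigr)\to1$.

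(ii) If $k/\sqrt\tau\to\infty$, then $\tau L_T\to C_{f,\mu}$ and
\[
\max_{j\le k/2}\bigl|\varphi(x_j(T))-\varphi(\mu)\operatorname{erf}(j/\sqrt\tau)\bigr|\to0 .
\]
The mirror statement holds for the upper half of the predictors.

(iii) If the labels are uniform, $\mu=1/2$ and $k/\sqrt\tau\to\kappa\in(0,\infty)$, then
\[
\tau L_T\to\frac1{12\sqrt3\,\pi}\sum_{m,n\in\mathbb Z}e^{-\frac23\kappa^2(m^2-mn+n^2)} .
\]
\end{theorem}

At first the two outermost predictors take almost all users. A predictor further inside can move only after its outer neighbor has made room. By (ii), this process reaches a depth of order $\sqrt\tau$, and the other predictors stay close to their start. For a numerical example, the sum in (iii) is $1+6e^{-2\kappa^2/3}+\cdots$. So in the limit, $3\sqrt\tau$ competitors give users an error within $1.5\%$ of what any number of competitors can give.

The barrier comes from retraining on all past data, as the next result shows.

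\begin{proposition}\label{forget}
Replace $\gamma_j$ in \eqref{update} by the constant $k^{-2}$. Then, from any distinct initial predictions, $\E L_T\le C(k^{-2}+k^3/T)$, where $C$ depends only on $f$. In particular, $k=\lceil T^{1/5}\rceil$ gives $\E L_T=O(T^{-2/5})$.
\end{proposition}

\section{Discussion}

\paragraph{Related works} The model and its reduction to sequential $k$-means are due to \citet{ginart}. \citet{dean} study the stable states of retraining under user choice. \citet{su} prove that streaming gradient learners converge to stationary points of the users' loss, and \citet{narang} show that such limits can have arbitrarily poor population risk. These results describe the long run with a fixed number of learners. \citet{jagadeesan} and \citet{einav} study user welfare when providers choose their models strategically.

For online $k$-means, \citet{bottou} interpret the update as gradient descent, and \citet{darken} observed empirically that running-average step sizes can be slow. \citet{tang} obtain $O(1/t)$ rates on finite datasets, with a deterministic step size shared by all centers. \citet{dasgupta} prove convergence for a class of center-specific step sizes. They leave rates open, and they point to rare large jumps as the obstacle to analyzing the rule \eqref{update}. Lemma~\ref{potential} controls those jumps on an interval, uniformly in $k$.

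Diffusive behavior is known for deterministic quantization algorithms. Lloyd's iteration on an interval contracts at rate $1-\Theta(k^{-2})$ for the uniform density \citep[see][]{du}. \citet{caglioti} derive a nonlinear diffusion as the many-point limit of the gradient flow of the quantization error. Theorem~\ref{shape} differs from these results in treating the random process, with history-dependent step sizes and with starting gaps that may be arbitrarily small. The change of variables $\varphi$ is the compander of \citet{panter}. In Lemma~\ref{decay} we obtain decay by bounding an energy in terms of its dissipation, a method that goes back to \citet{nash}.

\paragraph{Extensions, limitations and future works} We treat one-dimensional labels, no covariates and perfectly informed users. The proofs use the ordering of the predictions throughout. With covariates, or with finite $\alpha$, many predictors can attract users from the first round, and we do not know the correct rate. The lower bound needs some assumption on the start: with $s=1$ and very large $k$, independent seeds already cover the interval. Finally, our limits are taken as $\tau\to\infty$, and we make no claim about the accuracy of the constants at moderate horizons.

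\appendix
\section{Mathematical Details}

\subsection{Definitions}

We write $\lesssim$ and $\asymp$ for inequalities up to constants. The constants depend only on $f$ unless we say otherwise. We write $\Delta$ for the increment over one round and $\E_t$ for expectation given the first $t$ rounds.

Put $x_0=-x_1$ and $x_{k+1}=2-x_k$, and let
\[
a_j=x_j-x_{j-1},\quad b_j=x_{j+1}-x_j,\quad \ell_j=a_j+b_j,\quad G=\max_j\ell_j,\quad w_j=1/N_j .
\]
Predictor $j$ wins when $Y-x_j\in[-a_j/2,b_j/2]$. Define
\[
p_j=\int_{-a_j/2}^{b_j/2}f(x_j+z)\,dz,\qquad F_j=\int_{-a_j/2}^{b_j/2}zf(x_j+z)\,dz .
\]
We have $\sum\ell_j=2$, $p_j\asymp\ell_j$ and $L\asymp\sum\ell_j^3$. Hence $G^3\lesssim L\lesssim G^2$ and $\sum\ell_j^2\lesssim\sqrt L$. Also $\gamma_j\le w_j\le2\gamma_j$ and $w_j-\gamma_j=w_j\gamma_j$. We use four sums over $1\le j\le k$:
\[
V=\sum w_j(a_j^3+b_j^3),\quad W=\sum w_j^2\ell_j^4,\quad D=\sum\gamma_jF_j^2,\quad Q=\sum\gamma_j^2\ell_j^3 .
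\]
Finally, let $\sigma_t=t+s+1$, $\lambda_t=1+\log(\sigma_t/s)$ and $R=\sqrt\tau$. Then $\lambda_T=R^2+O(1)$.

\subsection{Proofs}

\subsubsection{Estimates that are uniform in the number of predictors}

Suppose $j$ wins with $Y=x_j+z$. Keeping the old assignment of users gives $\Delta L\le-2\gamma_jzF_j+\gamma_j^2z^2p_j$. So, for any step sizes in $(0,1)$,
\begin{equation}\label{dL}
\E_t\Delta L\le-2D+C\sum\gamma_j^2\ell_j^4 .
\end{equation}
For the rule \eqref{update}, the last sum is at most $W$. Since $\partial L/\partial x_j=-2F_j=O(\ell_j^2)$, we also have
\begin{equation}\label{dL2}
|\Delta L|\lesssim\gamma_j\ell_j^3\lesssim V,\qquad \E_t(\Delta L)^2\lesssim W .
\end{equation}
If $|J|\le\sigma_t/s$, then $\sum_{j\in J}(N_j+1)\le3\sigma_t$. Cauchy--Schwarz then gives
\begin{equation}\label{CS}
\sum_{j\in J}|F_j|\le\Bigl(3\sigma_t\sum_{j\in J}\gamma_jF_j^2\Bigr)^{1/2}.
\end{equation}

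\begin{lemma}\label{chain}
For $1\le m\le k$ there is a set $J$ of $m$ consecutive predictors with $G^2\lesssim m^{-2}+\sum_{j\in J}|F_j|$.
\end{lemma}

\begin{proof}
Choose $J$ to contain a predictor with $\ell_j=G$. It also contains one with $\ell_j\le2/m$. Write $F_j=F_j^+-F_j^-$, where $F_j^+\asymp b_j^2$ comes from $z>0$ and $F_j^-\asymp a_j^2$ from $z<0$. Since $\log f$ is Lipschitz, $F^-_{j+1}/F_j^+=e^{O(b_j)}$. Follow the sequence $\dots,F_j^-,F_j^+,F_{j+1}^-,\dots$ from the second predictor to the first. Each step adds at most $|F_j|$ or multiplies by $e^{O(b_j)}$, and $\sum b_j\le2$.
\end{proof}

The next lemma is the main estimate. It limits how often a large gap can sit next to a predictor with few samples.

\begin{lemma}\label{potential}
There are $K,v_0,c>0$ such that $\Psi=Ve^{KL}$ satisfies $\E_t\Delta\Psi\le-cW$ whenever $V\le v_0$.
\end{lemma}

\begin{proof}
Let $B_j=w_j\gamma_j(a_j^3+b_j^3)p_j\asymp w_j^2\ell_j^4$, and let $B_j^*$ be the sum of $B_i$ over $|i-j|\le1$. Put $w_0=\gamma_1$ and $w_{k+1}=\gamma_k$.

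Suppose $j$ wins with $Y=x_j+z$, and drop the index $j$. For $1<j<k$, the two gaps become $a+\gamma z$ and $b-\gamma z$. Therefore
\begin{align}
\Delta V&=-w\gamma(a^3+b^3)+3\gamma z\bigl[\gamma(a^2-b^2)+w_{j-1}a^2-w_{j+1}b^2\bigr]+P,\label{dV}\\
P&=(\gamma+w_{j-1})\gamma^2z^2(3a+\gamma z)+(\gamma+w_{j+1})\gamma^2z^2(3b-\gamma z).\notag
\end{align}
For $j=1$, the left gap becomes $a+2\gamma z$. Then \eqref{dV} still holds, with the first summand of $P$ replaced by $4\gamma^3z^2(3a+2\gamma z)$. The case $j=k$ is symmetric. Since $(1+\gamma)\gamma\le w$, $4\gamma^2\le w$ and $|\gamma z|\le\ell/4$, in all cases
\[
0\le P\le\tfrac{13}4\,w\gamma\ell z^2 .
\]
By the AM--GM inequality, $\int|\Delta V|\,dz\lesssim B_j^*$, where the integral is over $[-a/2,b/2]$. In particular $\E_t|\Delta V|\lesssim W$.

The first term of \eqref{dV} contributes exactly $-B_j$ to $\E_t\Delta V$. To bound the other two, fix a small constant $\ell_*$.

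\emph{Case $\ell_j\le\ell_*$.} Replacing $f(x_j+z)$ by $f(x_j)$ costs $O(\ell_*)B_j^*$. As $\int z^2dz=(a^3+b^3)/24$, the term $P$ then contributes at most $(\frac{13}{48}+O(\ell_*))B_j$. Put $q=\gamma|b^2-a^2|$. As $\int z\,dz=(b^2-a^2)/8$, the middle term contributes at most
\[
\tfrac38f(x_j)\bigl(-q^2+q\max\{w_{j-1}a^2,w_{j+1}b^2\}\bigr)
\le\tfrac3{32}f(x_j)\bigl(w_{j-1}^2a^4+w_{j+1}^2b^4\bigr).
\]
Half of the left gap belongs to predictor $j-1$, so $f(x_j)a/2\le(1+O(\ell_*))p_{j-1}$. Hence
\[
\tfrac3{32}f(x_j)w_{j-1}^2a^4\le\bigl(\tfrac38+O(\ell_*)\bigr)\,w_{j-1}\gamma_{j-1}b_{j-1}^3p_{j-1}.
\]
We charge this to the $b_{j-1}^3$ part of $B_{j-1}$. If $j=1$, we charge it in the same way to the $a_1^3$ part of $B_1$. The right gap is symmetric. Each part of each $B_i$ is charged at most once.

\emph{Case $\ell_j>\ell_*$.} Here constants may depend on $\ell_*$, and $\gamma\lesssim V$. The middle term contributes at most
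\[
C\gamma|F_j|\sqrt{B_j^*}\le\ell_*B_j^*+C'\gamma^2F_j^2\le\ell_*B_j^*+C''V\gamma F_j^2 .
\]
Since $w_{j\pm1}\le1$, both $w_{j-1}a$ and $w_{j+1}b$ are at most $V^{1/3}$. So $P\lesssim\gamma^2V^{1/3}\lesssim V^{1/3}B_j$.

Now $1-\frac{13}{48}-\frac38>\frac14$. Choosing first $\ell_*$ and then $v_0$ small, we obtain
\[
\E_t\Delta V\le-\tfrac14\sum B_j+C_1VD\le-c_1W+C_1VD\qquad\text{when }V\le v_0 .
\]
Take $K=C_1$. By Taylor's formula,
\[
e^{-KL}\Delta\Psi\le\Delta V+KV\Delta L+C\bigl(V(\Delta L)^2+|\Delta V||\Delta L|\bigr).
\]
By \eqref{dL} and \eqref{dL2}, the conditional mean of the right side is at most $-c_1W+CVW$. Decreasing $v_0$ completes the proof.
\end{proof}

\begin{lemma}\label{enter}
For each $\varepsilon>0$ there is $t_0=t_0(\varepsilon,f)$ such that, from any state, $V\le\varepsilon$ occurs within $t_0$ rounds with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
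Fix $\beta\in(0,1)$ and call $j$ large if $\ell_j\ge\beta$ in the current state. At most $2/\beta$ predictors are large, and each has an adjacent gap of length at least $\beta/2$. Let $I_j$ consist of the points of that gap whose distance from $x_j$ lies between $\beta/16$ and $\beta/8$.

With probability at least $c(\beta,f)>0$, the next labels fall $\lceil1/\beta\rceil$ times in each $I_j$ in turn. By induction, every label in $I_j$ is won by $j$, and $j$ stays between its original position and the far end of $I_j$. Afterwards the large predictors have $w_j\le\beta$ and all others have $\ell_j\le2\beta$. Hence $V\lesssim\beta$. Choose $\beta$ small and repeat the attempt sufficiently many times.
\end{proof}

\paragraph{Stopping} Fix $\varepsilon<v_0$. Let $S$ be the first time at which $V\le\varepsilon$, and $S'$ the first later time at which $V>v_0$. We have $\Psi\asymp V$. So Lemmas~\ref{potential} and \ref{enter}, with the maximal inequality for nonnegative supermartingales, show that $S\le t_0$ and $S'=\infty$ with probability $1-O(\varepsilon)$. It suffices to prove Theorem~\ref{shape} on this event for each fixed $\varepsilon$.

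Until the end of that proof, we condition on the history up to time $S\le t_0$. For a quantity $X_t$ at time $t$, write $\E'X_t=\E[X_t\one\{t<S'\}]$. If $X\ge0$, then $\E'X_{t+1}\le\E'X_t+\E'[\E_t\Delta X]$. Time sums run over $S\le t<T$. Constants may now depend on $t_0$ and on the lower bound for $k/R$, but not on the state at time $S$.

\begin{lemma}\label{decay}
For $S\le t\le T$,
\[
\E'L_t+\sum_{i\ge t}\E'D_i\lesssim\frac1{\lambda_t},\qquad
\E'V_t+\sum_{i\ge t}\E'W_i\lesssim\frac1{\sigma_t\sqrt{\lambda_t}},\qquad
\sum_{i\ge t}\E'Q_i\lesssim\sigma_t^{-1/3}.
\]
\end{lemma}

\begin{proof}
Let $M_t=\E'(L_t+C\Psi_t)\asymp\E'L_t$. For large $C$, \eqref{dL} and Lemma~\ref{potential} give $M_t-M_{t+1}\ge2\E'D_t$. Apply Lemma~\ref{chain} and \eqref{CS} with $m=\min\{k,\lfloor\sqrt{\lambda_t}\rfloor\}\asymp\sqrt{\lambda_t}$. This gives
\begin{equation}\label{G}
L_t\lesssim G_t^2\lesssim\lambda_t^{-1}+\sqrt{\sigma_tD_t},
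\end{equation}
and so $M_t\le C_2/\lambda_t+C_2\sqrt{\sigma_t(M_t-M_{t+1})}$.

Suppose $\lambda_t$ is large and $M_t\ge4C_2/\lambda_t$. For every $i<t$ with $\lambda_i\ge\lambda_t/2$, monotonicity gives $M_i\ge2C_2/\lambda_i$. Hence $1/M_{i+1}-1/M_i\gtrsim1/\sigma_i$. Summing over these $i$ gives $1/M_t\gtrsim\lambda_t$. This proves the first claim.

Let $\psi_t=\E'\Psi_t$. By Cauchy--Schwarz, $V^2\lesssim W\sum\ell_j^2\lesssim W\sqrt L$. Thus $\psi_t^2\lesssim(\psi_t-\psi_{t+1})\lambda_t^{-1/2}$. Since $\psi_S\lesssim1/s$,
\[
1/\psi_t\gtrsim s+\sum_{S\le i<t}\sqrt{\lambda_i}\gtrsim\sigma_t\sqrt{\lambda_t}.
\]
With Lemma~\ref{potential}, this proves the second claim.

For any $\beta>0$ we have $Q\le W/\beta+2\beta^2$. On a range $\sigma\le\sigma_i<2\sigma$, take $\beta=\sigma^{-2/3}$ to get $\sum\E'Q_i\lesssim\sigma^{-1/3}$. Summing over such ranges proves the third claim.
\end{proof}

\subsubsection{Proof of Theorem~\ref{shape}}

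\paragraph{Step 1: the drift} Define
\[
g_j=y_{j+1}-y_j,\quad \delta_j=g_j-g_{j-1},\quad d_j=\frac{\varphi'(x_j)F_j}{p_j},\quad n_j=\frac{N_j+1}{\sigma_t},\quad r_j=\frac{p_j}{n_j}.
\]
Then $g_j\asymp b_j$, $g_{j-1}\asymp a_j$, $|d_j|\lesssim\ell_j$, and
\begin{equation}\label{drift}
\E_t\Delta y_j=r_jd_j/\sigma_t+O(\gamma_j^2\ell_j^3).
\end{equation}
Our task is to replace $r_jd_j$ by $\delta_j/4$. For $1<j<k$, Taylor expansion at $x_j$, with $\varphi''=\varphi'f'/(3f)$, gives
\begin{align*}
4d&=\varphi'\Bigl[b-a+\frac{f'}{3f}(a^2-ab+b^2)\Bigr]+O(\ell|d|+\ell^3),\\
\delta&=\varphi'\Bigl[b-a+\frac{f'}{6f}(a^2+b^2)\Bigr]+O(\ell^3).
\end{align*}
The brackets differ by $O((a-b)^2)$, and the first line shows that $|a-b|\lesssim|d|+\ell^2$. For $j\in\{1,k\}$ the second line holds with error $O(\ell^2)$. Hence
\begin{equation}\label{taylor}
|4d_j-\delta_j|\lesssim\ell_j|d_j|+e_j\lesssim\ell_j^2,\qquad\text{where } e_j=\ell_j^3+\ell_j^2\one\{j\in\{1,k\}\}.
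\end{equation}

\paragraph{Step 2: space-time estimates} Fix $j_*\in\{1,\dots,k\}$. Let $\chi_j$ be the sum of $e^{-|i-j_*|/R}$ over all integers $i$ that are copies of $j$ under the reflections. Since $k\gtrsim R$, we have $\chi_j\lesssim1$. Also $\chi_{j+1}\asymp\chi_j$ and $\sum_{j=1}^k\chi_j\lesssim R$.

Divide time into epochs $\{t:\Lambda\le\lambda_t<2\Lambda\}$ with $\Lambda=1,2,4,\dots$. For a given epoch and an array $X_j(t)$, put
\[
\av X=\sum_{t\text{ in the epoch}}\frac1{\sigma_t}\,\E'\sum_{j=1}^k\chi_jX_j(t).
\]
The step sizes used by one predictor up to time $t$ sum to at most $\lambda_t$, and $r_j/\sigma_t=p_j\gamma_j$. This gives the first bound below, and Lemma~\ref{decay} gives the other two:
\begin{equation}\label{basic}
\av{1+r}\lesssim R\Lambda,\qquad \av{r\ell d^2}\lesssim\Lambda^{-1},\qquad \av{(1+r)^2\ell^2}\lesssim\Lambda^{1/2}.
\end{equation}
For the last bound we used that an epoch contains $O(\Lambda)$ doublings of $\sigma_t$, and that
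\[
\sigma_t^{-1}\sum_j(1+r_j)^2\ell_j^2\lesssim\sigma_t^{-1}\sqrt L+\sigma_tW .
\]

The middle bound in \eqref{basic} says little about small gaps, so we treat them separately. For $0<\eta\le1$, let $A_j=\min\{g_j,\eta\}-\min\{g_{j-1},\eta\}$. We claim that
\begin{equation}\label{small}
\av{rA^2}\lesssim\eta+\eta^2\Lambda^{1/2}+e^{-\Lambda/3}.
\end{equation}
Let $H=\sum_{j=0}^k\int_0^{g_j}\min\{g,\eta\}\,dg$, with the terms $j=0$ and $j=k$ given weight $1/2$. Then $0\le H\le\eta$, and $\partial H/\partial y_j=-A_j$ is $3$-Lipschitz in $y_j$. So
\[
\E_t\Delta H\le-\sigma_t^{-1}\sum_jr_jd_jA_j+CQ .
\]
Let $C_0$ be a large constant. If $\ell_j\le C_0\eta$, then \eqref{taylor} and $\delta_jA_j\ge A_j^2$ give $d_jA_j\ge A_j^2/8-C\eta^2\ell_j^2$. If $\ell_j>C_0\eta$ and $A_j\ne0$, then one of $a_j,b_j$ is $O(\eta)$ and the other is much larger. In that case $d_j$ has the sign of $A_j$ and $|d_j|\ge c\ell_j\ge\eta$, so $d_jA_j\ge A_j^2$. Therefore
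\[
\E_t\Delta H\le-\frac1{8\sigma_t}\sum_jr_jA_j^2+C\eta^2V+CQ .
\]
Summing over the epoch and using Lemma~\ref{decay} proves \eqref{small}.

If $g_{j-1},g_j\le\eta$, then $d_j^2\lesssim A_j^2+\eta^2\ell_j^2$. Otherwise $d_j^2\lesssim\ell_jd_j^2/\eta$. Taking $\eta=\Lambda^{-1/2}$, and then using Cauchy--Schwarz, we get
\begin{equation}\label{speed}
\av{rd^2}\lesssim\Lambda^{-1/2},\qquad \av{r|d|}\lesssim R^{1/2}\Lambda^{1/4}.
\end{equation}

\paragraph{Step 3: sample counts track market shares} Fix $\theta>0$ and consider an epoch with $\Lambda\ge\theta R^2$. Constants in this step may depend on $\theta$. We first show that
\begin{equation}\label{track}
\av{|p-n|}\lesssim R .
\end{equation}
Put $v_j=p_j-n_j\in[-1,1]$. We have $\Delta n_j=(\one\{j\text{ wins}\}-n_j)/(\sigma_t+1)$. Also $p_j$ is a function of $x_{j-1},x_j,x_{j+1}$ with bounded first and second derivatives. Hence
\[
\Bigl|\E_t\Delta v_j+\frac{v_j}{\sigma_t+1}\Bigr|\lesssim\sum_{|i-j|\le1}\Bigl(\frac{r_i|d_i|}{\sigma_t}+\gamma_i^2\ell_i^3\Bigr),
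\qquad \sum_j\chi_j\E_t(\Delta v_j)^2\lesssim Q+\frac R{\sigma_t^2}.
\]
The function $\Gamma(v)=\sqrt{v^2+R^{-4}}$ satisfies $|\Gamma'|\le1$, $\Gamma''\le R^2$ and $v\Gamma'(v)\ge|v|-R^{-2}$. The sum $\sum_j\chi_j\Gamma(v_j)$ is nonnegative and $O(R)$. Summing its drift over the epoch gives
\[
\av{|v|}\lesssim R+R^{-2}\av1+\av{r|d|}+R^3e^{-\Lambda/3}\lesssim R,
\]
which is \eqref{track}.

From now on take $\eta=R^{-7/6}$ in the definition of $A$, and write
\begin{equation}\label{split}
4rd-\delta=-A+\bigl[\,r(4d-\delta)+rA+(r-1)(\delta-A)\,\bigr].
\end{equation}
We show that each term $X$ in the bracket has $\av{|X|}=o(R)$. Since $\sum_je_j^2/\ell_j^2\lesssim L^{2/3}$, we have $\av{e^2/\ell^2}\lesssim R^{2/3}$. Cauchy--Schwarz and \eqref{basic}--\eqref{speed} then give
\[
\av{(1+r)e}\lesssim R^{5/6},\qquad \av{r\ell|d|}\lesssim1,\qquad \av{r|A|}\lesssim(R^3\eta)^{1/2}=R^{11/12}.
\]
With \eqref{taylor}, this handles the first two terms.

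For the third, $\delta_j-A_j$ vanishes outside the set $\Omega=\{p_j\ge c\eta\}$, and $|\delta-A|\le|\delta|\lesssim|d|+e$. Let $\omega=|p-n|/p=|1-1/r|$. By \eqref{track} and \eqref{basic}, $\av{\omega\one_\Omega}\lesssim R/\eta$ and $\av{r^2\one_\Omega}\lesssim R/\eta^2$. Considering $r\le1$ and $r>1$ separately shows that $r\omega^2\le\omega+r\sqrt\omega$. Hence $\av{r\omega^2\one_\Omega}\lesssim R\eta^{-3/2}$, and
\[
\av{|r-1||d|\one_\Omega}\le\av{rd^2}^{1/2}\av{r\omega^2\one_\Omega}^{1/2}\lesssim\eta^{-3/4}=R^{7/8}.
\]

\paragraph{Step 4: the predictions} Fix $\beta\in(0,1)$. Let $h(\cdot,\lambda)$ be the Gaussian density with mean $j_*$ and variance $(\lambda_T-\lambda)/2+\beta^2R^2$. Then $\partial_\lambda h=-h''/4$. With constants depending on $\beta$ and $m$, its $m$-th derivative in $\xi$ is $O(R^{-1-m}e^{-2|\xi-j_*|/R})$. Put
\[
X_t=\sum_{i\in\mathbb Z}h(i,\lambda_t)\,y_i(t),\qquad h_i=h(i,\lambda_{t+1}).
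\]
Extend $r$ evenly and $d$ oddly under the reflections, and note that $|y_i|\lesssim1+|i-j_*|/R$.

By Taylor expansion and summation by parts, the change of $h$ in one round contributes
\[
-\frac1{4\sigma_t}\sum_ih_i\delta_i+O(\sigma_t^{-1}R^{-3}+\sigma_t^{-2}R^{-2})
\]
to $\Delta X$. By \eqref{drift}, the change of $y$ contributes $\sigma_t^{-1}\sum_ih_ir_id_i+O(Q/R)$, plus a martingale increment of conditional variance $O(Q/R^2)$. Since $\sum_t\E'Q_t\lesssim1$, up to an error of mean absolute value $O(1/R)$ we have
\begin{equation}\label{weak}
X_{\min\{T,S'\}}-X_S=\sum_{t<\min\{T,S'\}}\frac1{4\sigma_t}\sum_ih_i\,(4r_id_i-\delta_i).
\end{equation}

Summation by parts gives $|\sum_ih_i\delta_i|\lesssim R^{-2}$. So by \eqref{speed}, an epoch contributes $O((\Lambda/R^2)^{1/4})$ to \eqref{weak} in mean absolute value. The epochs with $\Lambda<\theta R^2$ together contribute $O(\theta^{1/4})$.

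The number of remaining epochs is bounded in terms of $\theta$, and in each we use \eqref{split}. The bracket contributes $o(1)$ by Step 3. Summation by parts gives $|\sum_ih_iA_i|\lesssim\eta/R$, so the term $-A$ contributes $O(\eta R)=o(1)$. Letting $R\to\infty$ and then $\theta\to0$ shows that \eqref{weak} tends to zero in mean.

It remains to let $\beta\to0$. The constants in this paragraph do not depend on $\beta$. From \eqref{u} and $|y_{\lceil\xi\rceil}-\xi/k|\le1$, we have $0\le u'\lesssim R^{-1}$ and $|u''|\lesssim R^{-2}$. At most $t_0$ predictors move before time $S$, so $X_S=u(j_*)+O(\beta^2)+o(1)$. By H\"older's inequality,
\[
|y_i-y_{j_*}|\lesssim|i-j_*|^{2/3}\bigl((1+|i-j_*|/k)L\bigr)^{1/3}.
\]
Lemma~\ref{decay} now gives $\E'|X_T-y_{j_*}(T)|\lesssim\beta^{2/3}+o(1)$. Hence $\E'|y_{j_*}(T)-u(j_*)|\to0$, uniformly in $j_*$.

Both $y_j$ and $u(j)$ increase with $j$ and lie in $[0,1]$, and $u'\to0$ uniformly. So, to any fixed accuracy, the maximum error is controlled by the errors at boundedly many indices. This proves the first assertion.

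\paragraph{Step 5: the users' error} Integrating over each gap gives
\begin{equation}\label{Lg}
L=\frac{Z^3}{12}\,(1+O(G))\Bigl(\sum_{j=1}^{k-1}g_j^3+\frac{g_0^3+g_k^3}2\Bigr).
\end{equation}
Let $I(\tau)=\int_0^ku'^3$. Since $u''$ vanishes at $0$ and $k$, we have $|I'(\tau)|=\frac32\int_0^ku'u''^2\lesssim R^{-4}$.

Fix a small $\theta>0$. In this step, constants do not depend on $\theta$. Choose indices $1=j_0<j_1<\dots=k$ with differences $m_i=j_i-j_{i-1}\in[\theta^2R,2\theta^2R]$, and put $z_i=y_{j_i}-y_{j_{i-1}}$. Consider any deterministic time $t\le T$ with $\lambda_t\ge(1-\theta)\lambda_T$. Step 4 applies with horizon $t$, so each $z_i$ is uniformly close to the corresponding increment of the heat solution at that horizon. Both sets of increments sum to at most one. Using the bounds on $u'$, $u''$ and $I'$, we get
\begin{equation}\label{coarse}
\max_iz_i\lesssim\theta^2+o_P(1),\qquad \sum_i\frac{z_i^3}{m_i^2}=I(\tau)+O(\theta R^{-2})+o_P(R^{-2}).
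\end{equation}
By Jensen's inequality, $\sum_{j=1}^{k-1}g_j^3\ge\sum_iz_i^3/m_i^2$. Also $G\to0$ by Lemma~\ref{decay}. Taking $t=T$ and then $\theta\to0$ in \eqref{Lg} and \eqref{coarse} proves the lower bound on $L_T$.

For the upper bound, Lemma~\ref{decay} lets us choose $t$ in the same range with $\sigma_t\E'D_t\lesssim\theta^{-1}R^{-4}$. By \eqref{G}, $G_t^3=o_P(R^{-2})$, so the end gaps in \eqref{Lg} are negligible. By \eqref{taylor}, $|g_j^2-g_{j-1}^2|\lesssim|F_j|+\ell_j^3$. On the $i$-th block, the loss in Jensen's inequality is at most $z_i$ times the oscillation of $g^2$ on that block. Hence \eqref{CS} and Cauchy--Schwarz give
\[
\sum_{j=1}^{k-1}g_j^3-\sum_i\frac{z_i^3}{m_i^2}
\lesssim\sum_iz_i\sum_{j_{i-1}<j<j_i}(|F_j|+\ell_j^3)
\lesssim\Bigl(\sigma_tD_t\max_iz_i\Bigr)^{1/2}+L_t\max_iz_i .
\]
The right side is $O_P(\theta^{1/2}R^{-2})$. Finally, by \eqref{dL} and \eqref{dL2}, the upward drift and the martingale variance of $L$ after time $t$ are both $O(\sum_{i\ge t}\E'W_i)=O(e^{-\tau/2})$. So $L_T\le L_t+o_P(R^{-2})$. Letting $\theta\to0$ completes the proof. \qed

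\subsubsection{Proof of Theorems~\ref{cost} and \ref{users}}

Suppose first that $k\gtrsim R$, and write $\kappa=k/R$. Changing all initial values $y_j(0)$ by $o(1)$ changes $u$ by $o(1)$, $u'$ by $o(1/R)$, and $\int_0^ku'^3$ by $o(R^{-2})$. So in \eqref{u} we may take $y_j(0)=\varphi(\mu)$ for $1\le j\le k$. The extended profile then jumps by $c_n$ at $nk$, where $c_n=2\varphi(\mu)$ for even $n$ and $c_n=2(1-\varphi(\mu))$ for odd $n$. Therefore
\begin{equation}\label{profile}
Ru'(R\xi)=\pi^{-1/2}\sum_{n\in\mathbb Z}c_ne^{-(\xi-n\kappa)^2}.
\end{equation}
This function is even and $2\kappa$-periodic. Expanding its cube and evaluating the Gaussian integrals gives
\begin{equation}\label{theta}
\frac{Z^3\tau}{12}\int_0^ku'^3=\frac{Z^3}{24\sqrt3\,\pi}\sum_{i\in\{0,1\}}\ \sum_{m,n\in\mathbb Z}c_ic_{i+m}c_{i+n}\,e^{-\frac23\kappa^2(m^2-mn+n^2)} .
\end{equation}

\paragraph{Theorem~\ref{users}} The terms of \eqref{theta} with $m=n=0$ sum to $C_{f,\mu}$. The others are positive, and their sum tends to zero as $\kappa\to\infty$. Part (ii) follows from Theorem~\ref{shape}, where the shape is obtained by integrating \eqref{profile}. In part (iii), $Z=1$ and every $c_n$ equals $1$.

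For part (i), pass to a subsequence along which $k/R$ converges in $[0,\infty]$. If the limit is positive, use \eqref{theta}. If it is zero, then $L_T\gtrsim\sum\ell_j^3\gtrsim k^{-2}$, so $\tau L_T\to\infty$.

\paragraph{Theorem~\ref{cost}} We have $\mathcal R^k_T=\mathbf{Var}\,Y+k^{-1}\sum_j(x_j(T)-\E Y)^2$ and $\mathcal R^1_T\to\mathbf{Var}\,Y$. If $k/R\to\infty$, Theorem~\ref{users}(ii) shows that all but $O(R)$ predictors are within any fixed distance of $\E Y$. This gives (i). For uniform labels, solving the heat equation by Fourier series gives
\[
u(k\xi)-\frac12=-\sum_{n\ge1}\bigl(1-e^{-\pi^2n^2/\kappa^2}\bigr)\frac{\sin2\pi n\xi}{\pi n},\qquad 0<\xi<1 .
\]
Theorem~\ref{shape}, Parseval's identity and $\mathbf{Var}\,Y=1/12$ give (ii). \qed

\subsubsection{Proof of Proposition~\ref{forget}}

Lemma~\ref{chain} with $m=k$ gives $G^4\lesssim k^{-4}+k\sum F_j^2$. Also $\sum\ell_j^4\le2G^3$. With $\gamma_j=k^{-2}$, inequality \eqref{dL} and Young's inequality yield
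\[
\E_t\Delta L\le k^{-3}\bigl(-cG^4+Ck^{-4}+CG^3/k\bigr)\le k^{-3}\bigl(-c'L^2+C'k^{-4}\bigr).
\]
By Jensen's inequality, $\E L_t$ obeys the same recursion. While $\E L_t\ge C''k^{-2}$, for a large constant $C''$, its reciprocal grows by at least $c'k^{-3}/2$ per round. Below that level, $\E L_t$ grows by at most $C'k^{-7}$ in a round. Hence $\E L_T\lesssim k^{-2}+k^3/T$. \qed

\begin{thebibliography}{99}

\bibitem[Bottou and Bengio(1995)]{bottou}
L.~Bottou and Y.~Bengio. Convergence properties of the $K$-means algorithms. \emph{Advances in Neural Information Processing Systems 7}, 1995.

\bibitem[Caglioti et~al.(2015)]{caglioti}
E.~Caglioti, F.~Golse and M.~Iacobelli. A gradient flow approach to quantization of measures. \emph{Mathematical Models and Methods in Applied Sciences}, 25, 2015.

\bibitem[Darken and Moody(1990)]{darken}
C.~Darken and J.~Moody. Fast adaptive $k$-means clustering: some empirical results. \emph{IJCNN}, 1990.

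\bibitem[Dasgupta et~al.(2022)]{dasgupta}
S.~Dasgupta, G.~Mahajan and G.~So. Convergence of online $k$-means. arXiv:2202.10640, 2022.

\bibitem[Dean et~al.(2022)]{dean}
S.~Dean, M.~Curmei, L.~J. Ratliff, J.~Morgenstern and M.~Fazel. Emergent specialization from participation dynamics and multi-learner retraining. arXiv:2206.02667, 2022.

\bibitem[Du et~al.(1999)]{du}
Q.~Du, V.~Faber and M.~Gunzburger. Centroidal Voronoi tessellations: applications and algorithms. \emph{SIAM Review}, 41, 1999.

\bibitem[Einav and Rosenfeld(2025)]{einav}
O.~Einav and N.~Rosenfeld. A market for accuracy: classification under competition. arXiv:2502.18052, 2025.

\bibitem[Ginart et~al.(2021)]{ginart}
A.~A. Ginart, E.~Zhang, Y.~Kwon and J.~Zou. Competing AI: How does competition feedback affect machine learning? \emph{AISTATS}, 2021. arXiv:2009.06797.

\bibitem[Jagadeesan et~al.(2023)]{jagadeesan}
M.~Jagadeesan, M.~I. Jordan, J.~Steinhardt and N.~Haghtalab. Improved Bayes risk can yield reduced social welfare under competition. arXiv:2306.14670, 2023.

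\bibitem[MacQueen(1967)]{macqueen}
J.~MacQueen. Some methods for classification and analysis of multivariate observations. \emph{Fifth Berkeley Symposium on Mathematical Statistics and Probability}, 1967.

\bibitem[Narang et~al.(2026)]{narang}
A.~Narang, S.~Dean, L.~J. Ratliff and M.~Fazel. Dynamics of learning under user choice: overspecialization and peer-model probing. arXiv:2602.23565, 2026.

\bibitem[Nash(1958)]{nash}
J.~Nash. Continuity of solutions of parabolic and elliptic equations. \emph{American Journal of Mathematics}, 80, 1958.

\bibitem[Panter and Dite(1951)]{panter}
P.~F. Panter and W.~Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \emph{Proceedings of the IRE}, 39, 1951.

\bibitem[Su and Dean(2024)]{su}
J.~Su and S.~Dean. Learning from streaming data when users choose. \emph{ICML}, 2024. arXiv:2406.01481.

\bibitem[Tang and Monteleoni(2017)]{tang}
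C.~Tang and C.~Monteleoni. Convergence rate of stochastic $k$-means. \emph{AISTATS}, 2017.

\end{thebibliography}
\end{document}
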